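# A Short Proof of the Rounding Theorem for $P_*(\kappa)$ Linear Complementarity Problems with Integral Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Linear Complementarity Problems (LCPs) that have a positive feasible point and an integral $P_*(\kappa)$ matrix without zero columns. Illés, Peng, Roos and Terlaky showed that a well-centered feasible point with a sufficiently small complementarity gap can be rounded to a maximally complementary solution in $\mathcal O(n^3)$ arithmetic operations. We give a short proof of their theorem. One argument, which slides the small variables to zero, both identifies the optimal partition and shows that the rounding succeeds. It uses neither linear programming duality nor an external error bound. A larger gap is allowed than before, and the second of the two original condition numbers disappears from the result.

**Key words:** *linear complementarity problems, $P_*(\kappa)$ matrices, optimal partition, maximally complementary solution, rounding procedure.*

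**AMS Subject Classification:** 90C33

## 1 Introduction

Given an $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the Linear Complementarity Problem asks for vectors $x,s$ with

$$(LCP)\qquad s=Mx+q,\qquad x\ge 0,\quad s\ge 0,\qquad x_is_i=0\quad(1\le i\le n).$$

A solution is *maximally complementary* if every variable that is positive in some solution is positive in it. For $P_*(\kappa)$ matrices, interior point methods drive the gap $x^Ts$ towards zero [9], but a final step is needed to reach an exact solution.

For Linear Optimization such steps are classical [12, 13]; see [11] for an elementary account. Kojima, Mizuno and Yoshise [8] round to a basic solution of a positive semidefinite LCP. Recently Ma, Végh and Vladu [10] finished their method for $P_*(\kappa)$ LCPs by solving linear programs in which some variables are fixed at zero. Neither step aims at maximal complementarity. The obstacle is that $x_i$ and $s_i$ may both vanish in all solutions, and then both must be shown to be small at the current iterate.

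Illés, Peng, Roos and Terlaky [6, Theorem 5.1] overcame this obstacle for integral $M$, and we know of no other proof of their theorem. They first establish the optimal partition and bound the variables that are positive in some solution. They then derive a Hoffman-type error bound [5] by duality, attach a second condition number $\nu_{LCP}$ to it, and use it to bound the pairs that always vanish. After separating the three classes of variables, they make a further estimate for the correction computed by Gaussian elimination.

Our purpose is to shorten this route. We keep two elementary ingredients of [6], and prove both: the bound from Cramer's rule (Lemma 2.1) and the lower bound on the large variables (Lemma 3.1). The rest is replaced by a norm estimate (Lemma 3.2) and one extremal argument. We shrink the smaller variable of every complementary pair to zero, while holding fixed the variables that the elimination leaves unchanged. The other variables move too little for a large one to vanish. The endpoint is therefore a maximally complementary solution, and it is exactly the point that the elimination computes.

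The idea of following basic solutions while a right-hand side varies comes from parametric linear programming; see Walkup and Wets [14]. Proximity bounds of Hoffman type can also be proved without duality by decomposing into circuits [2, 4]. What we add is the choice of the fixed variables, which lets one argument do the work of identification and rounding together.

Section 2 lists the assumptions, and Section 3 contains the two estimates. The theorem is proved in Section 4, where we also deduce the statements of [6] on rounding and its complexity. Section 5 discusses the scope of the result.

We write $E$ for the identity matrix, $\|\cdot\|$ for the Euclidean norm, and $\|M\|_\infty$ for the largest absolute row sum of $M$. For a matrix $D$, the submatrix of the columns indexed by $K$ is $D_K$, and $\pi(D)$ is the product of the norms of the columns of $D$.

## 2 Preliminaries

The matrix $M$ is $P_*(\kappa)$, where $\kappa\ge0$, if for every $u\in\mathbb R^n$ the numbers $p_i=u_i(Mu)_i$ satisfy

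$$\sum_i p_i+4\kappa\sum_{i:\,p_i>0}p_i\ \ge\ 0. \tag{1}$$

It is convenient to treat $x$ and $s$ alike. Put $A=(-M\ \ E)$, with columns $a_1,\dots,a_{2n}$, and let

$$\Gamma^0=\{z\in\mathbb R^{2n}: Az=q,\ z>0\},\qquad \Gamma^*=\{z\in\mathbb R^{2n}: Az=q,\ z\ge0,\ z_iz_{n+i}=0\ \ (1\le i\le n)\}.$$

Thus $\Gamma^*$ is the solution set of (LCP). For $z=(x,s)\in\Gamma^0$ let

$$\mu=\frac{x^Ts}{n},\qquad \delta_c(z)=\frac{\max_i x_is_i}{\min_i x_is_i}.$$

**Assumptions.** Throughout, $M$ is an integral $P_*(\kappa)$ matrix without zero columns, $q\ne0$, and $\Gamma^0\neq\emptyset$. This is the setting of [6, Theorem 5.1]; on integrality see Section 5. The vector $q$ need not be integral.

The rounding theorem needs one outside fact about LCPs, which [6] also takes as given: *if $M$ is $P_*(\kappa)$ and $Az=q$ has a nonnegative solution, then $\Gamma^*\ne\emptyset$* [1, 9].

Every column of $A$ has norm at least $1$, and $\pi(A)=\pi(M)$. Let $m$ be the largest number of nonzero entries in a row of $A$. Since $M$ is integral and nonzero,

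$$m\le 2n,\qquad m\le\|M\|_\infty+1\le2\|M\|_\infty. \tag{2}$$

The following estimate is standard (cf. [6, Corollary 2.1]).

**Lemma 2.1** *Suppose that $A_Kh=r$ and that the columns of $A_K$ are linearly independent. Then $\|h\|_\infty\le\pi(A_K)\|r\|$. If $r$ is integral, then every nonzero coordinate of $h$ has absolute value at least $1/\pi(M)$.*

**Proof:** Select rows of $A_K$ that form a nonsingular square matrix $D$. Cramer's rule gives $h_k=\det D^{(k)}/\det D$, where $D^{(k)}$ has the selected entries of $r$ in column $k$. By integrality and Hadamard's inequality, $1\le|\det D|\le\pi(M)$ and $|\det D^{(k)}|\le\pi(A_K)\|r\|$. If $r$ is integral, so is $\det D^{(k)}$. □

## 3 The optimal partition and the size of the variables

### 3.1 The large variables

Let

$$P=\{j:\ \bar z_j>0\text{ for some }\bar z\in\Gamma^*\}.$$

This set is nonempty because $q\ne0$. A solution is maximally complementary exactly when its support is $P$. The *optimal partition* consists of $B=\{i\le n:i\in P\}$, $N=\{i\le n:n+i\in P\}$, and the set $T$ of the remaining indices $i\le n$. So finding it amounts to finding $P$.

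The next lemma says that a centered point dominates a fixed multiple of every solution. Its proof is the computation in [6, Theorem 3.1].

**Lemma 3.1** *Let $z=(x,s)\in\Gamma^0$ satisfy $\delta_c(z)\le\tau$, where $\tau>1$. Then $\bar z_j<\tau n(1+4\kappa)z_j$ for all $\bar z=(\bar x,\bar s)\in\Gamma^*$ and all $j$.*

**Proof:** Take $u=x-\bar x$ in (1). Then

$$p_i=(x_i-\bar x_i)(s_i-\bar s_i)=x_is_i-(\bar x_is_i+x_i\bar s_i)\le x_is_i,$$

so (1) gives $\sum_i(\bar x_is_i+x_i\bar s_i)\le(1+4\kappa)n\mu$. For each $i$ we have $\mu<\tau x_is_i$, because all $n$ products are at most $\tau x_is_i$ and the $i$-th is smaller. Keeping only the $i$-th term of the sum and dividing by $x_is_i$ yields $\bar x_i/x_i+\bar s_i/s_i<\tau n(1+4\kappa)$. □

In particular, the closed set $\Gamma^*$ is bounded. Hence the condition number of [6],

$$\sigma_{LCP}=\min_{j\in P}\ \max_{\bar z\in\Gamma^*}\bar z_j,$$

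is well defined and positive. For $z$ as in the lemma,

$$z_j>\frac{\sigma_{LCP}}{\tau n(1+4\kappa)},\qquad j\in P. \tag{3}$$

### 3.2 The small variables

Fix $z=(x,s)\in\Gamma^0$. From each pair $\{i,n+i\}$ choose an index at which $z$ is smallest, and let $S$ be the set of the $n$ chosen indices. Put

$$\theta=\pi(M)\sqrt{mn\mu}.$$

Since $\min(x_i,s_i)^2\le x_is_i$, we have

$$\|z_S\|\le\sqrt{n\mu}\le\theta. \tag{4}$$

If other variables can compensate for the removal of $z_S$, then they can do so by moving at most $\theta$.

**Lemma 3.2** *Suppose that $K\cap S=\emptyset$ and that $A_Sz_S$ lies in the column space of $A_K$. Then $A_Kh=A_Sz_S$ for some $h$ with $\|h\|_\infty\le\theta$.*

**Proof:** After discarding columns we may assume that those of $A_K$ are linearly independent. The Cauchy–Schwarz inequality in each row, followed by (4), gives

$$\|A_Sz_S\|^2\le m\sum_{j\in S}\|a_j\|^2z_j^2\le\pi(A_S)^2\,mn\mu .$$

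By Lemma 2.1, $\|h\|_\infty\le\pi(A_K)\pi(A_S)\sqrt{mn\mu}$. As $K$ and $S$ are disjoint, $\pi(A_K)\pi(A_S)\le\pi(M)$. □

## 4 Rounding to a maximally complementary solution

### 4.1 Rounding procedure

Given $z\in\Gamma^0$, proceed as follows.

1. Let $L=\{j:z_j>\theta\}$.
2. Choose any $J\subseteq L$ that indexes a basis of the column space of $A_L$.
3. Set $\tilde z_j=0$ for $j\notin L$ and $\tilde z_j=z_j$ for $j\in L\setminus J$. Solve $A\tilde z=q$ for $\tilde z_J$.

Step 1 compares $z_j^2$ with $\theta^2$. It needs no square roots and no knowledge of $\kappa$ or of a condition number. Steps 2 and 3 are one Gaussian elimination. The total is $\mathcal O(n^3)$ arithmetic operations, and for rational input the elimination can be carried out with numbers of polynomial size [3].

Once $L=P$, Steps 2 and 3 are the procedure of [6]. That procedure adds to $z_P$ a solution $\Delta$ of $A_P\Delta=q-A_Pz_P$ supported on linearly independent columns, and any such support extends to a set $J$.

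**Theorem 4.1** *Under the assumptions of Section 2, let $z\in\Gamma^0$ satisfy $\delta_c(z)\le\tau$, where $\tau>1$, and*

$$\mu\le\frac{\sigma_{LCP}^2}{\tau^2\,m\,n^3(1+4\kappa)^2\,\pi(M)^2}. \tag{5}$$

*Then $L=P$. For every choice of $J$, the procedure yields, in $\mathcal O(n^3)$ arithmetic operations, a maximally complementary solution $\tilde z$ with $\|\tilde z-z\|_\infty\le\theta$.*

**Proof:** Condition (5) says that $\theta\le\sigma_{LCP}/(\tau n(1+4\kappa))$. By (3) and (4),

$$z_j>\theta\quad(j\in P),\qquad\text{and hence}\qquad P\cap S=\emptyset. \tag{6}$$

Let $J\subseteq P$ index any basis of the column space of $A_P$, and put $F=P\setminus J$. Consider the pairs $(w,t)$ with $0\le t\le1$ and

$$Aw=q,\qquad w\ge0,\qquad w_S=tz_S,\qquad w_F=z_F,\qquad\|w-z\|_\infty\le(1-t)\theta. \tag{7}$$

They form a compact set that contains $(z,1)$. Take a pair with $t$ minimal. By (6) and the last condition in (7), $w_P>0$.

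Suppose that $t>0$, and let $K=\{j\notin S\cup F:\ w_j>0\}$. Then $J\subseteq K$, so the column space of $A_K$ contains that of $A_P$. It also contains $q$, since a solution exists and vanishes outside $P$. Therefore it contains

$$A_Sz_S=\frac1t\,(q-A_Fw_F-A_Kw_K).$$

Take $h$ from Lemma 3.2, and define $d$ by $d_K=h$, $d_S=-z_S$ and $d_j=0$ elsewhere. Then $Ad=0$ and, by (4), $\|d\|_\infty\le\theta$. Since $w_K>0$, the pair $(w+\varepsilon d,\ t-\varepsilon)$ satisfies (7) for small $\varepsilon>0$. This contradicts the choice of $t$.

Thus $t=0$ and $w_S=0$. As $S$ meets every complementary pair, $w$ is a solution. It is positive on $P$ and, like every solution, zero outside $P$. So it is maximally complementary.

For $j\notin P$ we get $z_j=|z_j-w_j|\le\theta$, which together with (6) proves $L=P$. We may therefore take $J$ above to be the set chosen in Step 2. Then $w$ meets all conditions of Step 3. These have at most one solution, because the columns of $A_J$ are independent. Hence $\tilde z=w$. □

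The known order of magnitude of the variables in $T$ comes with the proof. For $i\in T$ we have $x_i,s_i\le\theta$ and $x_is_i\ge\mu/\tau$, so both variables lie between $\sqrt\mu/(\tau\pi(M)\sqrt{mn})$ and $\pi(M)\sqrt{mn\mu}$.

We now recover the theorem of [6]. The number $\nu_{LCP}$ in its statement [6, Definition 3.1] is the largest $1$-norm of a coefficient vector that combines linearly independent rows of certain constraint matrices into a vector of $1$-norm at most one. The coefficients of one block of rows must be nonnegative. These matrices contain unit rows, and a single unit row with coefficient $1$ is admissible. So $\nu_{LCP}\ge1$, and nothing more about it is needed.

**Corollary 4.1 ([6, Theorem 5.1])** *Under the assumptions of Section 2, let $z\in\Gamma^0$ satisfy $\delta_c(z)\le2$ and*

$$\mu<\frac{\sigma_{LCP}^2}{8n^3(1+4\kappa)^2\,\nu_{LCP}^2\,\|M\|_\infty^2\,\pi(M)^2}. \tag{8}$$

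*Then the rounding procedure yields a maximally complementary solution in $\mathcal O(n^3)$ arithmetic operations.*

**Proof:** By (2), the bound in (5) for $\tau=2$ is at least $\nu_{LCP}^2\|M\|_\infty\ge1$ times the bound in (8). □

### 4.2 Complexity of finding an exact solution

To count iterations we use the following result of [7], in the form quoted in [6, (24)]. Let $n\ge4$, and let $z^0\in\Gamma^0$ have $\delta_c(z^0)\le2$ and gap $n\mu^0$. For $0<\epsilon<n\mu^0$, the Dikin affine-scaling algorithm started at $z^0$ reaches a point of $\Gamma^0$ with $\delta_c\le2$ and gap at most $\epsilon$ within $3(1+4\kappa)n\log(n\mu^0/\epsilon)$ iterations.

**Theorem 4.2** *Under the assumptions of Section 2, let $n\ge4$ and let $z^0\in\Gamma^0$ satisfy $\delta_c(z^0)\le2$. Either $z^0$ already satisfies (5) with $\tau=2$, or the algorithm reaches such a point within*

$$3(1+4\kappa)n\,\log\frac{4mn^3(1+4\kappa)^2\pi(M)^2\mu^0}{\sigma_{LCP}^2}$$

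*iterations. Rounding that point gives a maximally complementary solution. If $q$ is integral, the number of iterations is at most*

$$3(1+4\kappa)n\,\log\left(8n^4(1+4\kappa)^2\pi(M)^4\mu^0\right).$$

**Proof:** Take $\epsilon$ to be $n$ times the bound in (5), and apply Theorem 4.1. Since $m\le2n$, the last claim follows once we show that $\sigma_{LCP}\ge1/\pi(M)$ for integral $q$, as in [6, Lemma 3.2].

Let $j\in P$, and take $\bar z\in\Gamma^*$ with $\bar z_j>0$. The vectors $w\ge0$ with $Aw=q$ that vanish wherever $\bar z$ does are solutions. By Lemma 3.1 they form a polytope, and some vertex $w$ of it has $w_j>0$. The columns in the support of a vertex are linearly independent, so $w_j\ge1/\pi(M)$ by Lemma 2.1. □

The first bound is no larger than that of [6, Theorem 5.2]. The second equals the bound, in terms of the data, that [6, Theorem 4.2] gives for finding the optimal partition alone.

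## 5 Concluding remarks

The proof of Theorem 4.1 consists of three short lemmas and the minimization of $t$ in (7). It does not presuppose that $B$ and $N$ are disjoint, that $\Gamma^*$ is convex, or that a maximally complementary solution exists. We have bypassed, and not reproved, the intermediate estimates of [6] that are expressed in $\nu_{LCP}$. For some matrices they identify the partition at a larger gap than (5), although the rounding guarantee in [6] still requires (8).

Integrality of $M$ is not repeated in the statement of [6, Theorem 5.1]. Its proof uses it through Cramer's rule, and the statement is false without it. Take

$$M=\operatorname{diag}\left(\begin{pmatrix}1&1\\1&1\end{pmatrix},\ \eta,\ \eta\right),\qquad q=(-1,-1,1,1)^T,\qquad 0<\eta<1 .$$

Here $\kappa=0$, $\sigma_{LCP}=1$, $\|M\|_\infty=2$ and $\pi(M)=2\eta^2$, while the block structure gives $\nu_{LCP}=\mathcal O(1/\eta)$. The bound in (8) thus tends to infinity as $\eta\to0$. But the central point with $\mu=6$ has $x_1=x_2=2$, and even with $P$ known the elimination turns one of these coordinates into $-1$.

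The proof of Theorem 4.1 uses integrality only through (4) and Lemma 3.2. There are finitely many choices of $S$ and $K$, so for real $M$ both hold with $\theta=c\sqrt{n\mu}$, where $c\ge1$ depends only on $M$. Theorem 4.1 then holds with $c$ in place of $\pi(M)\sqrt m$, provided that $c$ is available for Step 1.
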